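# One Clause, One Cut: Coinductive Theory Exploration Is Complete for One Binary Clause and Linear Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut cannot be eliminated from the coinductive sequent calculus CLJ, and cut formulae have so far been sought by heuristics. We show that no heuristics are needed when the program is one Horn clause with one body atom and the goal is an existentially closed atom without repeated variables. From the clause alone we compute a single lemma, a universally quantified atom with guarded fixpoint terms. Every such goal that is true in the greatest complete Herbrand model has a proof with one cut, on this lemma. We also characterise, and decide, which of these goals have cut-free proofs. For the same programs, it is decidable whether the model contains an atom with a given monadic second-order property. If it does, some atom with that property is provable with one cut. Completeness fails if we allow repeated variables in the goal, a second clause, or a second body atom.

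## 1 Introduction

To prove a goal by coinduction, one often has to prove something more general first. In a sequent calculus this takes two rules. A fixpoint rule derives a lemma $\psi$ from a guarded copy of itself, and cut makes the lemma available for the goal $\varphi$:

$$\boxed{\;\frac{\Gamma,\psi\vdash\psi}{\Gamma\vdash\psi}\;\text{Cofix}\qquad\qquad\frac{\Gamma\vdash\psi\qquad\Gamma,\psi\vdash\varphi}{\Gamma\vdash\varphi}\;\text{Cut}\;}$$

Komendantskaya, Rozplokhas and Basold (2020), whom we cite as KRB, studied this combination in CLJ, a coinductive version of Gentzen's LJ for logic programs. They showed that cut cannot be eliminated, so lemmas have to be found. Their *coinductive theory exploration* uses three heuristics: the loop detection of coinductive logic programming (CoLP, Simon et al. 2006), the generalisation method of Fu et al. (2016), and a template for streams. Candidates are read off a failed attempt at the goal. There is no guarantee that a suitable lemma will be found, or that one exists.

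All the example programs of KRB have the same shape. Each is a single *binary* clause $\forall\vec x.\,B\to H$, and each goal posed to them is *linear*: no variable occurs in it twice. We ask whether these programs need exploration at all. Does every true goal have a lemma? Must the lemma depend on the goal? Can we tell when no lemma is needed?

We obtain the following answers for programs that consist of one binary clause.

1. One computable lemma proves all true linear goals (Theorem 4.1). Once it is established, they need no further cut or coinduction.
2. It is decidable whether a linear goal has a cut-free proof (Theorem 5.1). Over a signature with at least two function symbols, it is also decidable whether the clause enjoys cut elimination for all linear goals (Corollary 5.1).
3. If some true atom has a given monadic second-order (MSO) property, then so does an atom provable with one cut. Whether such an atom exists is decidable (Theorem 6.1).

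Termination of one binary clause on a linear goal has long been known to be decidable (Devienne 1990). Our contribution is the finite proof behind a nonterminating derivation, and the exact account of when that proof needs a cut. Three examples show what is involved.

**One Lemma for All Goals.** The following clause describes an infinite doubly linked list, in which each cell holds its predecessor and its successor:

$$\kappa_{dll}:\ \forall x\,z.\ dll(cell(x,z),\,z)\to dll(x,\,cell(x,z)).$$

The only answer to $\exists z.\,dll(nil,z)$ is not a rational tree, because each cell has its own distance from $nil$. Hence CoLP cannot find it. Our construction returns, up to conversion, the lemma

$$\forall y.\ dll(F\,y,\ F\,(F\,y)),\qquad\text{where } F:=\mathrm{fix}\,F.\,\lambda y.\ cell(y,\,F\,(F\,y)).$$

One resolution step turns this atom into its own instance at $F\,y$, so Cofix proves it. With $z:=F\,nil$, one step reduces the goal to the lemma. The nested recursive call puts $F$ outside the stream template of KRB.

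**Deciding Whether Cut Is Needed.** KRB refute cut elimination with the clause $\forall x.\,p(f(x))\to p(x)$ and the goal $p(a)$. Here the initial argument remains a subterm of all later ones. If the derivation is to loop, the initial argument must look like the later ones, and so must begin with $f$. Thus $p(a)$ needs a cut, while $\exists z.\,p(z)$ does not. Section 5 turns this observation into a necessary and sufficient criterion.

**Where Completeness Ends.** Write $:$ for the stream constructor, and consider

$$\forall a\,b\,u\,v.\ tm(u,v)\to tm(\langle a,b\rangle:u,\ \langle a,b\rangle:\langle b,a\rangle:v)$$

with the non-linear goal $\exists z.\,tm(\langle0,1\rangle:z,\ \langle0,1\rangle:z)$. Repeating $z$ makes the clause read one stream at two speeds, and the only answer spells out the Thue–Morse sequence. Devienne, Lebègue and Routier (1993) encode arbitrary computations with non-linear goals. We deduce from their result that none of our three restrictions can be dropped (Proposition 6.1).

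## 2 Background: Fixpoint Terms, Binary Clauses and CLJ

We fix a finite first-order signature $\Sigma$ containing a constant $c$. Constants count as function symbols, and all predicates are first-order. Terms are simply typed $\lambda$-terms over $\Sigma$ with base type $\iota$ and a binder $\mathrm{fix}$. Reduction consists of $\beta$-steps and the steps $\mathrm{fix}\,x.M\to M[\mathrm{fix}\,x.M/x]$. It is confluent (see Basold et al. 2019), and $\equiv$ denotes convertibility. Ordinary first-order terms and atoms are called *simple*. Substitutions are written on the right.

*Guarded base terms* are built by application from symbols of $\Sigma$, variables of types $\iota\to\dots\to\iota$, and terms $\mathrm{fix}\,F.\,\lambda\vec y.\,f\,M_1\cdots M_k$, where $f\in\Sigma$ and the $M_l$ are guarded base terms of type $\iota$. They are closed under substitution. We call a term *guarded* if it is built by application from closed guarded base terms and variables of type $\iota$. Our proofs use only such terms, which KRB also admit.

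A *tree* is a finite or infinite ground term over $\Sigma$. Each closed term $M$ of type $\iota$ denotes a tree. If $M$ reduces to $f\,M_1\cdots M_k$, the tree has root $f$ and the trees of the $M_l$ as subtrees. Otherwise it is $c$. Convertible terms denote the same tree.

The *greatest complete Herbrand model* of a Horn program $P$ is the largest set of atoms over trees in which every member is the head of a clause instance whose body lies in the set. Let $\mathcal M_0$ contain all atoms over trees, and let $\mathcal M_{k+1}$ contain the heads of the instances whose bodies lie in $\mathcal M_k$. The $\mathcal M_k$ are closed subsets of a compact space, and their intersection is the model (Lloyd 1987).

**Definition 2.1 (Goals, Binary Clauses, Runs).** A *goal* is a closed formula $\exists\vec z.A$ with $A$ a simple atom. It is *linear* if no variable occurs twice in $A$, and *true* if some instance of $A$ lies in the model.

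A *binary clause* is a closed formula $\kappa=\forall\vec x.\,B\to H$ with $B,H$ simple atoms. A *run* of $\kappa$ is a sequence $\theta_0,\theta_1,\dots$ of substitutions of trees for $\vec x$ such that $B\theta_i=H\theta_{i+1}$ for all $i$.

The model of the program $\kappa$ consists of the atoms $H\theta_0$, for all its runs. For such programs we assume that $A$, $B$ and $H$ have the same predicate $p$, as otherwise the goal is false. For any program, compactness gives

$$\exists\vec z.A\text{ is true}\iff\text{for every }k,\text{ some instance of }A\text{ lies in }\mathcal M_k.\tag{1}$$

A sequent of CLJ has the form $\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi$. The three contexts hold the program, ordinary assumptions and coinduction hypotheses. The characteristic rules are:

$$\frac{\Gamma_T+\Gamma_A+\Gamma_C,\varphi\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\;\text{Cofix}\qquad
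\frac{\Gamma_T+\Gamma_A+\Gamma_C\vdash\psi\qquad\Gamma_T+\Gamma_A,\psi+\Gamma_C\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\;\text{Cut}$$

$$\frac{\Gamma_T,\psi+\Gamma_A+\Gamma_C\vdash\varphi\qquad\Gamma_T+\Gamma_A,\Gamma_C+\emptyset\vdash\xi}{\Gamma_T,\xi\to\psi+\Gamma_A+\Gamma_C\vdash\varphi}\;{\to}\text{L}_T$$

An axiom is a sequent whose succedent is convertible to a member of $\Gamma_T\cup\Gamma_A$. The remaining rules are as in LJ: the right rules for $\wedge,\to,\forall,\exists$, the left rules for $\wedge,\forall$ and the structural rules in $\Gamma_T$ and $\Gamma_A$, and the left rule for $\to$ in $\Gamma_A$. The right rule for $\to$ adds its assumption to $\Gamma_A$. We say that $\varphi$ is *provable* from $P$ if $P+\emptyset+\emptyset\vdash\varphi$ has a proof.

Contraction, $\forall$L, ${\to}\text{L}_T$ and an axiom together give a resolution step:

$$\frac{\kappa+\Gamma_A,\Gamma_C+\emptyset\vdash B\eta}{\kappa+\Gamma_A+\Gamma_C\vdash A}\;\text{Res}\qquad\text{provided }A\equiv H\eta.$$

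We need two preliminary facts. The first adapts the later-modality argument of Basold et al. (2019) to CLJ.

**Lemma 2.1 (Soundness).** *Every goal provable from a Horn program $P$ is true.*

*Proof.* We define $k\Vdash\varphi$ for closed $\varphi$. An atom is forced at $k$ if the atom over trees that it denotes lies in $\mathcal M_k$. Conjunction and disjunction are read pointwise, and quantifiers range over closed terms. An implication $\xi\to\psi$ is forced at $k$ if $j\Vdash\xi$ implies $j\Vdash\psi$ for all $j\le k$. Forcing respects $\equiv$ and passes from $k$ to smaller numbers. A closed clause instance $\xi\to\psi$ satisfies

$$\text{if }j\Vdash\xi\text{ for all }j<k,\text{ then }k\Vdash\psi.\tag{2}$$

In particular, $P$ is forced at every $k$.

Call a sequent *valid* if the following holds for all its closed instances and all $k$: if $\Gamma_T$ and $\Gamma_A$ are forced at $k$, and $\Gamma_C$ at every $j<k$, then the succedent is forced at $k$. By induction, every sequent in the proof is valid. For Cofix, use a further induction on $k$. For ${\to}\text{L}_T$, observe that every implication in $\Gamma_T$ is a clause instance. The right premise gives $j\Vdash\xi$ for all $j<k$, so $k\Vdash\psi$ by (2), and the left premise applies. The other rules are immediate.

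So the goal is forced at every $k$, and it is true by (1). □

The second fact is the elimination method of Bekić (1984), which also underlies the circular unifiers of KRB.

**Lemma 2.2 (Simultaneous Fixpoints).** *Consider finitely many equations $F_i\,\vec y_i=f_i\,\vec M_i$, one for each unknown $F_i$. Suppose that $f_i\in\Sigma$, that the $\vec y_i$ have type $\iota$, and that the $\vec M_i$ are guarded base terms of type $\iota$ over $\vec y_i$ and the unknowns. Then one can compute closed guarded base terms for the $F_i$ that make the two sides of each equation convertible.*

*Proof.* We use induction on the number of equations. Substitute $F_1':=\mathrm{fix}\,F_1.\,\lambda\vec y_1.\,f_1\,\vec M_1$ for $F_1$ in the other equations. They keep the required form, so they have a solution. Substitute it into $F_1'$, and take the result for $F_1$. The first equation holds by unfolding and $\beta$-reduction, and the others hold by construction. □

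## 3 The Unification Graph of a Clause

Fix a binary clause $\kappa=\forall\vec x.\,B\to H$. We regard $p$ as a function symbol that occurs only at the root. Let $V$ be the set of subterms of $B$ and $H$, including $B$ and $H$ themselves. A *point* is a pair of a term $u\in V$ and an integer *index* $i$, written $u_i$. It stands for the value of $u$ at step $i$.

**Definition 3.1 (Unification Closures).** The relation $\sim$ is the least equivalence on points with indices in $\mathbb N$ such that:

- $B_i\sim H_{i+1}$ for all $i$;
- (*decomposition*) if $u_i\sim v_j$, where $u=f(u^1,\dots,u^k)$ and $v=f(v^1,\dots,v^k)$, then $u^l_i\sim v^l_j$ for all $l$.

The relation $\approx$ is defined in the same way with indices in $\mathbb Z$. Terms $u,v$ belong to the same *family* if $u_i\approx v_j$ for some $i,j$. A family is a *child* of a family $C$ if it contains an argument of a term in $C$.

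Adding the same integer to both indices preserves $\approx$, and adding the same natural number preserves $\sim$. Since derivations are finite, $u_i\approx v_j$ holds exactly when $u_{i+m}\sim v_{j+m}$ for all large $m$.

The families are the classes of the ordinary unification closure of $B=H$. We call $\kappa$ *consistent* if no family contains two terms with different root symbols. Equivalently, $B$ and $H$ unify without renaming and without the occurs check. A run gives the same value to points related by $\sim$. So an inconsistent clause has no run and no true goal. **From now on $\kappa$ is consistent.**

The next two lemmas say that $\sim$ is eventually periodic. This is known in other forms (see Section 7), and we prove the form that we need. Congruence modulo $0$ means equality.

**Lemma 3.1 (Offsets and Periods).** *One can compute an integer $\delta(u,v)$ for all $u,v$ in a common family, with $\delta(u,u)=0$, a period $g_C\ge0$ for each family $C$, and a number $N$, such that:*

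1. *$u_i\approx v_j$ if and only if $u,v$ lie in one family $C$ and $j-i$ is congruent to $\delta(u,v)$ modulo $g_C$;*
2. *if $C'$ is a child of $C$, then $g_{C'}$ divides $g_C$;*
3. *$\sim$ and $\approx$ agree on points with indices at least $N$.*

*Proof.* Compute the families by saturation, starting with the reflexive pairs. Each rule instance predicts an offset for its conclusion from those of its premises. The prediction is $0$ for reflexivity, $1$ for $(B,H)$, the negative for symmetry, the sum for transitivity, and the same offset for decomposition. Let $\delta(u,v)$ be the offset predicted when $(u,v)$ is first derived. Then $u_0\approx v_{\delta(u,v)}$.

For $u\in C$, the set $G_C=\{d:u_0\approx u_d\}$ is a subgroup of $\mathbb Z$ that does not depend on $u$. By decomposition, $G_C\subseteq G_{C'}$ for each child $C'$. Consider any rule instance with conclusion $(u,v)$ in $C$. The difference between its prediction and $\delta(u,v)$ lies in $G_C$; call it a *defect* of $C$.

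Let $g_C$ be the greatest common divisor of the defects of $C$ and of all its ancestors. This gives (2), and $g_C\in G_C$. Hence the relation described in (1) is contained in $\approx$. It is also closed under all the rules, because every defect of $C$ is a multiple of $g_C$. This proves (1).

Each of the finitely many pairs $(u_0,v_{\delta(u,v)})$ and $(u_0,u_{g_C})$ has a shift in $\sim$, which we find by search. Let $N$ bound the indices in these shifts. Suppose that $u_i\approx v_j$ in $C$, with $i,j\ge N$. If $g_C=0$, this pair is an upward shift of one that we found. Otherwise, for a large multiple $m$ of $g_C$, we have $u_i\sim u_{i+m}\sim v_{i+m+\delta(u,v)}\sim v_j$. □

**Lemma 3.2 (Definability).** *For all $u,v\in V$, one can compute MSO formulae over $(\mathbb N,<)$ that define the relations $u_i\approx v_j$ and $u_i\sim v_j$ between $i$ and $j$.*

*Proof.* For $\approx$, use Lemma 3.1(1). For $\sim$, call a point *high* if its index is at least $N$. Let $\Delta\ge1$ bound all periods and all $|\delta(u,v)|$, and let $W$ be the finite set of points with indices in $[0,N+\Delta]$.

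Compute the least equivalence $E_W$ on $W$ that is closed under decomposition and contains, within $W$, the pairs $(B_i,H_{i+1})$ and the $\approx$-pairs of high points. Let $E$ be the equivalence generated by $E_W$ and all $\approx$-pairs of high points. A chain that leaves $W$ does so by consecutive $\approx$-steps between high points, which can be merged. So $E$ agrees with $E_W$ on $W$, and $E$ is definable.

Clearly $E$ is contained in $\sim$ and contains all pairs $(B_i,H_{i+1})$. To show that $E$ equals $\sim$, it remains to check decomposition for a pair $(u_i,v_j)\in E$. This is clear if both points are high or both lie in $W$. Otherwise, say $i<N$ and $j>N+\Delta$. Then the family has a positive period, so $v_j\approx v_{j'}$ for a high point $v_{j'}\in W$. The arguments of $u_i$ and $v_{j'}$ are related by $E_W$. Those of $v_{j'}$ and $v_j$ are high and related by $\approx$. □

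**Definition 3.2 (Term Graphs and Solutions).** In a *term graph*, each node $K$ is either *free*, or *labelled* by a symbol $f$ and equipped with children $K^1,\dots,K^k$, where $k$ is the arity of $f$. Nodes labelled $p$ are never children.

A *solution* gives each node a tree, so that the value of a labelled node is $f$ applied to the values of its children. A *term solution* gives each node a closed guarded term $T(K)$, so that $T(K)\equiv f(T(K^1),\dots,T(K^k))$ at labelled nodes. At nodes labelled $p$, the values are atoms.

Every choice of trees for the free nodes extends to exactly one solution. The trees denoted by a term solution form a solution.

**Definition 3.3 (Unification Graph).** The nodes of the term graph $\mathcal G$ are the $\sim$-classes, and its root is $[H_0]$. A class containing a point $u_i$ with $u=f(u^1,\dots,u^k)$ has label $f$ and children $[u^1_i],\dots,[u^k_i]$. All other classes are free. The graph $\mathcal G^{\mathbb Z}$ is defined likewise from $\approx$. We write $\hat K$ for the $\approx$-class containing the $\sim$-class $K$.

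Consistency and decomposition make these graphs well defined. The solutions of $\mathcal G$ correspond exactly to the runs of $\kappa$. Given a term solution $T$ of $\mathcal G$, put $\eta_i(x)=T([x_i])$. Induction on $u$ shows that $u\eta_i\equiv T([u_i])$, and hence

$$H\eta_0\equiv T(\mathrm{root}),\qquad B\eta_i\equiv H\eta_{i+1}.\tag{3}$$

A set of nodes of $\mathcal G$ is coded by $|V|$ subsets of $\mathbb N$. By Lemma 3.2, MSO statements about $\mathcal G$, the indices and $\approx$ translate effectively into MSO statements about $(\mathbb N,<)$. These are decidable (Büchi 1962).

**Example 3.1.** For $\kappa_{dll}$, put $w=cell(x,z)$. Then $w_i\sim x_{i+1}$ and $z_i\sim w_{i+1}$. So $x,z,w$ form one family, of period $0$. The node $[x_0]$ is free, and $[w_0]$ has children $[x_0]$ and $[w_1]$. For $i\ge1$, the node $[w_i]$ has children $[w_{i-1}]$ and $[w_{i+1}]$.

A linear goal inspects only finitely many nodes.

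**Definition 3.4 (Fitting).** The *walk* of a simple atom $A$ in a rooted term graph assigns nodes to some positions of $A$. The empty position gets the root. If a position gets a labelled node, and $A$ has the same symbol there, then the argument positions get its children. We say that $A$ *fits* the graph if:

- no position gets a labelled node while holding a different function symbol; and
- whenever two positions get the same free node, the subterms of $A$ at these positions unify.

**Lemma 3.3 (Linear Goals).** *Let $A$ have no repeated variable. A rooted term graph has a solution with an instance of $A$ at the root if and only if $A$ fits the graph. In that case one can choose finite trees for the free nodes visited by the walk so that:*

- *every solution with these values has an instance of $A$ at the root;*
- *every term solution $T$ with these values has $T(\mathrm{root})\equiv A\tau$ for a closed guarded substitution $\tau$.*

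*Proof.* The walk stops at free nodes. So the subterms of $A$ that meet one free node lie at disjoint positions and share no variables. Such terms unify exactly when they never have different function symbols at the same position. Both conditions of fitting are therefore necessary.

Conversely, for each visited free node, superimpose the subterms that meet it and replace the remaining variables by $c$. This gives a finite common instance, which we choose as its value. By induction from the ends of the walk, the value at each visited position is an instance of the subterm of $A$ there. For term solutions this holds up to $\equiv$. The substitutions for different arguments can be combined because no variable is repeated. □

## 4 Constructing the Lemma; Proof of Completeness

We look for an atom $L$ and a substitution $\sigma$ such that one resolution step takes $L$ to $L\sigma$. It must be general enough that every true linear goal reaches one of its instances. The construction has a parameter $g\ge1$. The value $g=1$ suffices in this section, and other values are used in Section 6.

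We leave aside the family $\{B,H\}$. In every other family $C$, choose a representative $r_C$, which is not a variable if possible. Call $C$ *free* if $r_C$ is a variable and *labelled* otherwise. For $u\in C$, put $\varepsilon(u)=\delta(u,r_C)$, so that $u_j\approx(r_C)_{j+\varepsilon(u)}$. Fix $D\ge1$ with $|\varepsilon(u)|\le D$ for all $u$.

Put $h_C=g$ if $C$ is free and $g_C=0$, and put $h_C=g_C$ otherwise. Then $h_C$ divides $g_C$, and $h_C>0$ for free families. By Lemma 3.1(2), $h_{C'}$ divides $h_C$ whenever $C'$ is a child of $C$.

**Idea 1: A finite window of variables can stand for the whole past.** A node far from the root may have descendants arbitrarily far back. But every path to them passes through a window of $D$ consecutive nodes in some family. We make the nodes in these windows the variables of the lemma, and let $\sigma$ advance the windows by one step.

Let $\vec y_C$ list the variables, introduced below, of all families reachable from $C$, including $C$. Let $\vec y$ list all of them. Each labelled family gets an unknown function $F_C$ with arguments $\vec y_C$.

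**Definition 4.1 (Windows).** We define variables, a substitution $\sigma$ and terms $X_{C,0}$ in three cases.

- If $C$ is free, its variables are $y_{C,0},\dots,y_{C,h_C-1}$. The substitution $\sigma$ sends $y_{C,j}$ to $y_{C,(j+1)\bmod h_C}$. Put $X_{C,0}=y_{C,0}$.
- If $C$ is labelled and $h_C=0$, its variables are $y_{C,0},\dots,y_{C,D-1}$. The substitution $\sigma$ sends each to the next, and the last to $F_C\,\vec y_C$. Put $X_{C,0}=y_{C,0}$.
- If $C$ is labelled and $h_C>0$, it has no variables of its own. Put $X_{C,0}=F_C\,\vec y_C$.

For $j\ge0$, let $X_{C,j}=X_{C,0}\,\sigma^j$. For $u\in C$ and $j\ge D$, let $U(u,j)=X_{C,j+\varepsilon(u)}$.

The variables of $X_{C,j}$ lie in $\vec y_C$. If $h_C>0$, all of them belong to free families $C'$ with $h_{C'}$ dividing $h_C$, so $\sigma^{h_C}$ fixes them. Thus $X_{C,j+h_C}=X_{C,j}$ in all cases. As $h_C$ divides $g_C$, Lemma 3.1(1) yields the syntactic identity

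$$U(u,i)=U(v,j)\qquad\text{whenever }u_i\approx v_j\text{ and }i,j\ge D.\tag{4}$$

**Idea 2: One equation for each family suffices.** Let $C$ be labelled, with $r_C=f(u^1,\dots,u^k)$. Put $e_C=D$ if $h_C=0$, and $e_C=Dh_C$ otherwise. In both cases $X_{C,e_C}=F_C\,\vec y_C$. Consider the equations

$$F_C\,\vec y_C=f\big(U(u^1,e_C),\dots,U(u^k,e_C)\big).\tag{5}$$

Their right-hand sides begin with a function symbol and use only the variables $\vec y_C$. Lemma 2.2 solves them, and from now on $F_C$ denotes the resulting closed term. We claim that

$$X_{C,j}\equiv f\big(U(u^1,j),\dots,U(u^k,j)\big)\qquad\text{for all }j\ge D.\tag{6}$$

If $h_C=0$, apply $\sigma^{j-D}$ to (5). Otherwise apply $\sigma^j$, and use that $e_C$ is a multiple of $h_{C'}$ for every child $C'$.

**Definition 4.2 (The Lemma of a Clause).** For $j\ge D$, let $\zeta_j$ be the substitution $x\mapsto U(x,j)$. Put $L_g=H\zeta_{2D}$.

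**Lemma 4.1 (The Lemma Is Provable).** *The formula $\forall\vec y.\,L_g$ has a cut-free proof from $\kappa$, with one use of Cofix.*

*Proof.* We first show that $v\zeta_j\equiv U(v,j)$ for all $j\ge2D$ and all $v\in V\setminus\{B,H\}$, by induction on $v$. For variables this is the definition. Let $v=f(v^1,\dots,v^k)$ lie in $C$, where $r_C=f(u^1,\dots,u^k)$, and put $j'=j+\varepsilon(v)\ge D$. By decomposition, $u^l_{j'}\approx v^l_j$. So (6), (4) and the induction hypothesis give

$$U(v,j)=X_{C,j'}\equiv f\big(U(u^1,j'),\dots,U(u^k,j')\big)=f\big(U(v^1,j),\dots,U(v^k,j)\big)\equiv v\zeta_j.$$

Corresponding arguments of $B_{2D}$ and $H_{2D+1}$ are related by $\approx$. Using (4) once more, we obtain

$$B\zeta_{2D}\equiv H\zeta_{2D+1}=L_g\,\sigma.$$

Now apply Cofix to $\forall\vec y.L_g$, then $\forall$R, then Res with $\zeta_{2D}$. This leaves $\kappa+\forall\vec y.L_g+\emptyset\vdash B\zeta_{2D}$. Instantiating the assumption by $\sigma$ gives an axiom. □

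**Example 4.1.** For $\kappa_{dll}$, take the representative $w$. Then $\varepsilon(x)=-1$, $\varepsilon(z)=1$ and $D=1$. There is one variable $y$, and $y\sigma=F\,y$. Equation (5) reads $F\,y=cell(y,F^2y)$. Hence $L_1=dll(F\,y,\,cell(F\,y,F^3y))\equiv dll(F\,y,F^2y)$, as announced in the introduction.

**Idea 3: The goal only affects how the lemma is instantiated.** The windows describe all but finitely many nodes. The rest are defined by one more system of equations. Its solution both uses the $F_C$ and supplies their arguments.

**Lemma 4.2 (Reaching the Lemma).** *Let $\alpha$ assign closed guarded terms to the free nodes of $\mathcal G$. Suppose that, for each free family $C$ and all large $j$,*

$$\alpha([(r_C)_{j+h_C}])=\alpha([(r_C)_j]).$$

*Then $\alpha$ extends to a term solution $T$ of $\mathcal G$ such that $\kappa+\forall\vec y.L_g+\emptyset\vdash A'$ is provable without Cut and Cofix for every atom $A'\equiv T(\mathrm{root})$.*

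*Proof.* Choose $m\ge N$ such that the hypothesis holds for $j\ge m$. For $j\ge0$, write $C_j$ for the node $[(r_C)_{m+j}]$. By Lemma 3.1, $C_j=C_{j'}$ exactly when $j$ and $j'$ are congruent modulo $g_C$, and

$$[u_{m+j}]=C_{j+\varepsilon(u)}\qquad\text{for }u\in C\text{ and }j\ge D.\tag{7}$$

Call the nodes $C_j$ with $j\ge D$ *late*. Call all other nodes *early*, except those labelled $p$. By (7), there are only finitely many early nodes.

For free nodes, put $T(K)=\alpha(K)$. For each labelled early node, put $T(K)=Z_K$, a new unknown of type $\iota$. Define a substitution $\rho$ by $\rho(y_{C,j})=T(C_j)$. This makes sense: if $C$ is free then $C_j$ is free, and if $C$ is labelled with $h_C=0$ then $C_j$ is early for $j<D$. For labelled late nodes, put $T(C_j)=X_{C,j}\,\rho$. This is well defined, since $h_C=g_C$ for labelled families.

We now have $T(C_j)=X_{C,j}\,\rho$ for every $C$ and every $j\ge0$:

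- for free $C$, by the periodicity of $\alpha$;
- for labelled $C$ with $h_C=0$, by the definitions of $\rho$ and $T$;
- for labelled $C$ with $h_C>0$, because every $C_j$ is late.

Together with (7), this gives

$$T([u_{m+j}])=U(u,j)\,\rho\qquad\text{for }j\ge D.\tag{8}$$

Solve the finitely many equations $Z_K=f(T(K^1),\dots,T(K^k))$ for the labelled early nodes by Lemma 2.2. Substitute the solution into $T$ and $\rho$. Then $T$ satisfies the condition for a term solution at early nodes. At labelled late nodes it does so by (6) and (8). At nodes labelled $p$, define $T$ by that condition.

Let $\eta_i$ be as in (3). By (8), $H\eta_{m+2D}=L_g\,\rho$. Starting from $A'$, apply Res with $\eta_0,\dots,\eta_{m+2D-1}$. By (3), the remaining succedent is convertible to $L_g\,\rho$. Instantiating the lemma by $\rho$ gives an axiom. □

**Theorem 4.1 (One Lemma for Each Clause).** *From a consistent binary clause $\kappa$ one can compute a guarded atom $L$ such that $\forall\vec y.L$ has a cut-free proof from $\kappa$, and the following are equivalent for every linear goal $\exists\vec z.A$:*

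1. *the goal is true;*
2. *$\kappa+\forall\vec y.L+\emptyset\vdash\exists\vec z.A$ is provable without Cut and Cofix;*
3. *the goal is provable from $\kappa$ in CLJ.*

*Every true linear goal has a proof with one Cut, on $\forall\vec y.L$, and one Cofix.*

*Proof.* Take $L=L_1$, which is provable by Lemma 4.1.

Suppose that the goal is true. By Lemma 3.3, $A$ fits $\mathcal G$. Let $\alpha$ give the visited free nodes the finite trees from that lemma, and give all other free nodes $c$. Consider a free family $C$. If $g_C>0$, the nodes $[(r_C)_j]$ repeat with period $h_C$ from $j=N$ on. If $g_C=0$, they are pairwise distinct, so $\alpha$ is eventually $c$ on them.

Thus Lemma 4.2 applies and gives a term solution $T$. By Lemma 3.3, $T(\mathrm{root})\equiv A\tau$ for some $\tau$. Applying $\exists$R with $\tau$ proves (2).

One cut against the proof of Lemma 4.1 turns (2) into (3), and gives the last claim. Finally, (3) implies (1) by Lemma 2.1. □

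On linear goals, then, the coinductive program $\kappa$ is equivalent to the inductive program consisting of $\kappa$ and one fact with fixpoint terms.

## 5 Deciding When Cut Is Needed

A cut-free proof must close a loop, and a loop makes late steps of a run coincide. This has consequences for early nodes as well, but only for those that remain descendants of later and later nodes.

**Definition 5.1 (Persistent Nodes).** Let $S_m$ be the set of nodes of $\mathcal G$ that are reachable, in zero or more steps, from a node containing a point of index at least $m$. The nodes in $S_\infty=\bigcap_mS_m$ are *persistent*.

For $m\le\infty$, the term graph $\mathcal G_m$ consists of $\mathcal G^{\mathbb Z}$ and the nodes of $\mathcal G$ outside $S_m$. Wherever a node $K\in S_m$ was a child or the root, it is replaced by $\hat K$.

Each $S_m$ is closed under children. If $K$ is labelled, then $\hat K$ has the same label, and its children are the images of those of $K$. A free node may, however, have a labelled image, and distinct free nodes may have the same image.

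**Theorem 5.1 (Cut-Free Provability).** *For a consistent binary clause $\kappa$ and a linear goal $\exists\vec z.A$, the following are equivalent and decidable:*

1. *the goal has a cut-free proof from $\kappa$;*
2. *some eventually periodic run has an instance of $A$ as its atom $H\theta_0$;*
3. *$A$ fits $\mathcal G_\infty$.*

*Proof.* (1)⇒(2). In a cut-free proof of the goal, every succedent is an atom or an existential formula. Call $B\eta\to H\eta$ *used* if it is the principal formula of some ${\to}\text{L}_T$. There are finitely many used instances, and the body of each occurs as a succedent. The *depth* of a sequent is the number of right premises of ${\to}\text{L}_T$ on the path from the root to it.

We claim that every atomic succedent $\varphi$ is convertible to the head of a used instance. We use induction on depth. Follow the proof upwards, always taking the left premise. We reach an axiom of the same depth and with the same succedent, so $\varphi\equiv\varphi'$ for some $\varphi'\in\Gamma_T\cup\Gamma_A$. An atom in $\Gamma_T$ is the head of a used instance. An atom in $\Gamma_A$ has come from $\Gamma_C$ through a right premise. It was therefore the succedent of a Cofix at smaller depth, and the induction hypothesis applies.

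At depth $0$, neither $\Gamma_T$ nor $\Gamma_A$ contains an existential formula. So the leftmost branch reaches a succedent $A\tau$, which is convertible to the head of a used instance. For each used instance, choose another, possibly the same, whose head is convertible to its body. Iterating this choice gives an eventually periodic sequence. Replace any free variables by fixed closed terms and pass to trees. The result is the required run.

(2)⇒(1). Let $\theta_{i+g}=\theta_i$ for all $i\ge m$, with $g\ge1$. Repeat Definitions 3.1 and 3.3 with the indices $0,\dots,m+g-1$, taking $m$ as the successor of the last. This gives a finite term graph, of which the run is a solution. By Lemma 3.3, $A$ fits it.

Give the visited free nodes the trees from Lemma 3.3, and the other free nodes $c$. Lemma 2.2 extends this to a term solution. As in (3), we obtain substitutions $\eta_0,\dots,\eta_{m+g-1}$ with

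$$A\tau\equiv H\eta_0,\qquad B\eta_i\equiv H\eta_{i+1}\ \ (i<m+g-1),\qquad B\eta_{m+g-1}\equiv H\eta_m.$$

The proof consists of $\exists$R, then $m$ steps of Res, then Cofix, then $g$ steps of Res, and an axiom.

(2)⇒(3). Let the run have period $g$ from $m$ on. Extending its periodic part to all integers gives a solution of $\mathcal G^{\mathbb Z}$. If $K$ contains a point of index at least $m$, then $K$ and $\hat K$ have the same value. This property passes to children, so it holds for all persistent nodes. The two solutions therefore combine into a solution of $\mathcal G_\infty$ with the same value at the root. Now use Lemma 3.3.

(3)⇒(2). The walk of $A$ in $\mathcal G_\infty$ visits finitely many nodes of $\mathcal G$, none of them persistent. Choose $m$ so that none lies in $S_m$. The walk in $\mathcal G_m$ is then the same, so $A$ fits $\mathcal G_m$. Choose trees for the visited free nodes by Lemma 3.3.

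Shifting all indices is an automorphism of $\mathcal G^{\mathbb Z}$. Let $g\ge1$ be a multiple of all nonzero periods. Take it so large that no shift by a multiple of $g$ carries a visited node of $\mathcal G^{\mathbb Z}$ to a different visited node. Copy the value of each visited free node of $\mathcal G^{\mathbb Z}$ to all its shifts by multiples of $g$. Give all remaining free nodes of $\mathcal G_m$ the value $c$.

The resulting solution of $\mathcal G_m$ has an instance of $A$ at the root. Since solutions are determined by their free nodes, its restriction to $\mathcal G^{\mathbb Z}$ is invariant under the shift by $g$. Giving each $K\in S_m$ the value of $\hat K$ produces a solution of $\mathcal G$. This run has period $g$ from $m$ on.

*Decidability.* Persistence is an MSO property, so it is decidable. The children of a node in either graph are computable by Lemmas 3.1 and 3.2, as is equality of nodes. The walk is finite, so (3) is decidable. □

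Condition (2) says that the equations of some finite derivation remain solvable when its last atom is equated with an earlier one. This is CoLP's test for success. So, for these programs and goals, it is decidable whether CoLP can find a proof.

**Corollary 5.1 (Cut Elimination for a Clause).** *Let $\Sigma$ have at least two symbols, and let $\kappa$ be a consistent binary clause. Every provable linear goal has a cut-free proof if and only if $K\mapsto\hat K$ maps the persistent free nodes reachable from the root of $\mathcal G$ injectively to free nodes. This is decidable.*

*Proof.* Suppose that the condition holds. The walks in $\mathcal G$ and $\mathcal G_\infty$ then visit the same positions and meet the same labels. They also assign a common free node to the same pairs of positions. A provable linear goal fits $\mathcal G$, by Lemmas 2.1 and 3.3. Hence it fits $\mathcal G_\infty$, and Theorem 5.1 applies.

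Conversely, suppose that a reachable persistent free node $K$ has an image labelled $f$. Let $A$ copy the labels along a path from the root to $K$, and have a symbol other than $f$ at the end. Put distinct variables in all remaining argument positions. If instead two such nodes have the same image, copy a path to each and put different symbols at the two ends.

In both cases $A$ fits $\mathcal G$ but not $\mathcal G_\infty$. Its goal is provable by Theorem 4.1 and needs a cut by Theorem 5.1. The condition is an MSO statement about $\mathcal G$, the indices and $\approx$, so it is decidable. □

**Example 5.1.** For $\forall x.\,p(f(x))\to p(x)$, the node $[x_0]$ is free and persistent, and its image is labelled $f$. So $p(a)$ needs a cut, which recovers the non-eliminability theorem of KRB. For $\kappa_{dll}$, the image of $[x_0]$ is labelled $cell$, so $\exists z.\,dll(nil,z)$ needs a cut too. The graph of $\forall x.\,stream(x)\to stream(0:x)$ has no free nodes, so this clause never needs a cut for a linear goal.

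## 6 Constrained Answers and the Limits of Completeness

A linear goal constrains a finite part of an atom. One may want more: that an input is a given rational stream, that an answer is well typed, or that it contains some symbol infinitely often. All these are MSO properties of trees. We show that provable atoms can meet every such demand that true atoms can meet.

We use three classical results, all of them effective.

- The trees satisfying an MSO sentence are those accepted by a nondeterministic parity tree automaton, and conversely. If there is such a tree, there is a rational one (Rabin 1969, 1972; see Thomas 1997).
- For every MSO sentence $\Phi$ there is an MSO sentence $\Phi'$ that holds in a rooted labelled graph exactly when $\Phi$ holds in its unfolding (Courcelle and Walukiewicz 1998).
- Satisfiability of an MSO formula over $(\mathbb N,<)$ with free set variables is decidable. A satisfiable formula is satisfied by eventually periodic sets (Büchi 1962).

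**Theorem 6.1 (Constrained Answers).** *Let $\kappa$ be a consistent binary clause and $\Phi$ an MSO sentence about trees over $\Sigma\cup\{p\}$. It is decidable whether some atom in the model of $\kappa$ satisfies $\Phi$. If so, some closed guarded atom whose tree satisfies $\Phi$ has a proof from $\kappa$ with one Cofix and one Cut. The cut formula is $\forall\vec y.L_g$, for a number $g$ computable from $\kappa$ and $\Phi$.*

*Proof.* Take a parity automaton for $\Phi$. The *profile* of a tree is the set of states from which it is accepted. There are finitely many profiles, each MSO-definable. So we can compute a finite set $R$ of rational trees over $\Sigma$ that contains one tree of each profile that occurs.

Suppose that a solution of $\mathcal G$ has an accepted value at the root. Replace the value of each free node by the member of $R$ with the same profile. The new value at the root is accepted: keep the accepting computation above the occurrences of free nodes, and replace it below them. It therefore suffices to consider assignments $\alpha$ of members of $R$ to the free nodes.

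Add to $\mathcal G$ a finite term graph representing $R$. Give each free node $K$ the label and children of the node representing $\alpha(K)$, and call the result $\mathcal G^\alpha$. Its unfolding is the value at the root in the solution determined by $\alpha$. So this value satisfies $\Phi$ exactly when $\mathcal G^\alpha$ satisfies $\Phi'$.

Code $\alpha$ by the finitely many sets $\{i:[x_i]\text{ is free and }\alpha([x_i])=t\}$, for $x$ in $\vec x$ and $t\in R$. By Lemma 3.2, we can compute an MSO formula over $(\mathbb N,<)$ saying that given sets code an $\alpha$ for which $\mathcal G^\alpha$ satisfies $\Phi'$. Its satisfiability is decidable, which proves the first claim.

If the formula is satisfiable, compute a solution in eventually periodic sets, with a common period $g$. By Lemma 2.2, fix a closed guarded term for each tree in $R$. Then $\alpha$ meets the hypothesis of Lemma 4.2 for this $g$. For free families with $g_C=0$ we have $h_C=g$, and in the others the nodes themselves repeat. The resulting atom $T(\mathrm{root})$ denotes the value determined by $\alpha$, which satisfies $\Phi$. It is provable by one cut against Lemma 4.1. □

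For instance, finiteness of a subtree is expressible in MSO, and so is being an instance of an atom without repeated variables. Hence it is decidable whether a binary clause forces every answer to a linear goal to be infinite.

We finish by showing that the restrictions of Theorem 4.1 are needed. Devienne, Lebègue and Routier (1993) proved it undecidable whether the derivation of a given goal by a given binary clause is finite. Their result also covers resolution without the occurs check.

**Proposition 6.1 (Limits of Completeness).** *In each of the following classes, some true goal is not provable in CLJ:*

1. *one binary clause and an arbitrary goal;*
2. *two binary clauses and a ground goal;*
3. *one clause with two body atoms and a linear goal.*

*Proof.* By (1), a goal is true for a binary clause exactly when its derivation without the occurs check is infinite. So in the first class truth is undecidable, while falsity is semi-decidable. Hence truth is not semi-decidable. Provability is semi-decidable and implies truth by Lemma 2.1, so some true goal is unprovable.

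It remains to reduce the first class to the other two. Let $\kappa=\forall\vec x.\,B\to H$ and $\exists\vec z.A$ be given, with $\vec x$ and $\vec z$ disjoint. For the second class, add the clause $\forall\vec z.\,A\to q$, with $q$ a new nullary predicate, and ask for $q$.

For the third class, take the single clause $\forall\vec x\,\vec z.\,B\wedge A\to H$ and the goal $\exists\vec w.\,p(\vec w)$, with distinct variables $\vec w$. The new model is contained in the old one, and if it is nonempty it contains an instance of $A$. Conversely, if the old model contains an instance of $A$, the two models coincide. So the new goal is true exactly when the old one is. □

The argument applies to every sound proof system with semi-decidable provability, so richer lemmas cannot help.

## 7 Conclusions, Related and Future Work

For one binary clause and linear goals, coinductive theory exploration can be replaced by a computation. The lemma depends only on the clause, one cut suffices, and we can decide when even that cut is unnecessary. This class contains all the example programs of KRB, including the program with two output streams that their stream heuristic excludes.

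The closest proof-theoretic work is that of Fu et al. (2016), Basold et al. (2019) and KRB. From them we take the use of universal coinduction hypotheses and of higher-order fixpoint terms as witnesses. They prove particular lemmas and give heuristics for finding others. KRB translate CoLP derivations into cut-free proofs, and the step (2)⇒(1) of Theorem 5.1 follows their idea. Dagnino et al. (2020) relate CoLP to regular derivations. What Theorem 5.1 adds is the criterion by persistent nodes and its decidability.

Single binary clauses have a long history in termination analysis. Decidability was shown for ground goals by Schmidt-Schauß (1988), and for linear goals by Devienne (1990). Devienne's weighted graphs already describe iterated unification by offsets and periods, and similar calculations appear in semi-unification (Kapur et al. 1991). The relation $\sim$ can also be read as reachability in a bidirected pushdown system with one counter, which is semilinear (Ganardi et al. 2022). We regard Section 3 as a reformulation of this material. The new step is to turn that periodic structure into finitely many fixpoint terms for which the clause holds up to conversion, uniformly for all linear goals.

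We have not implemented the construction or tried to minimise the lemma, and Example 4.1 suggests that it can often be simplified. It would be useful to know whether our results extend to clauses with further body atoms that only check regular types. Theorem 6.1 supplies well-typed answers, but the type checks would also have to be proven inside CLJ.
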